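\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\ind}{\mathbf{1}}

\title{Learning to Answer from Demonstrations:\\ A Short Proof via Reciprocal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit learning to answer questions from demonstrations when the unobserved reward belongs to a known finite class $\cR$. \citet{joshi} showed that, after $m$ demonstrations from a $\Delta$-suboptimal expert, a one-pass multiplicative-weights learner is within $O(\sqrt{\Delta\log|\cR|/m}+\log|\cR|/m)$ of the expert's value. Their proof combines an online regret theorem with two applications of Freedman's inequality. We give a short proof that needs neither. We apply Bernoulli's inequality to the weight update and to its reciprocal, and finish with Markov's inequality. This recovers the whole theorem, for the same learner and step size, uniformly over the class and with adaptive optimal demonstrations. The constants also improve.
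\end{abstract}

\section{Introduction}

A student who reads one worked solution to each exercise hopes to solve new exercises as well as the author does, though not necessarily in the same words. \citet{joshi} model this task as a contextual bandit. A learner sees $m$ questions, each with an answer from a demonstrator $\tpi$. It sees no rewards, and knows only a finite class $\cR$ that contains the true reward function. Their main result (their Theorem~6) is that, with probability at least $1-\delta$, a multiplicative-weights learner returns a policy $\hpi$ whose expected reward satisfies
\[
V_r(\tpi)-V_r(\hpi)=O\left(\sqrt{\frac{\Delta\log(2|\cR|/\delta)}{m}}+\frac{\log(2|\cR|/\delta)}{m}\right)
\]
for every $r\in\cR$ under which the demonstrator is at most $\Delta$-suboptimal.

\paragraph{Regret and Concentration.}
The existing analysis starts from a bound on the learner's weights and turns it into a regret bound, which compares the training losses of the learner and the demonstrator. Each training loss is then related to its population counterpart by a variance-sensitive martingale inequality. Finally, the three comparisons are chained together.

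\paragraph{Reciprocal Weights and Our Results.}
We observe that the weights can be related to the population losses directly. The \emph{reciprocal} of a weight is already the exponential that a Chernoff argument needs, with both losses in it and with the right signs.
\begin{itemize}
\item In Section~\ref{sec:general}, we prove a \textbf{guarantee for every step size by using one elementary inequality twice} (Theorem~\ref{thm:general}).
\item In Section~\ref{sec:rate}, we substitute the step size of \citeauthor{joshi} and obtain \textbf{both parts of their main theorem, with smaller constants} (Theorem~\ref{thm:main}).
\end{itemize}
These two subsections contain the entire proof.

\paragraph{Relationship to \citet{joshi}.}
The learner and Theorem~\ref{thm:main} are theirs. So is the fact that the total weight never increases, which we reprove in one display. Our contribution is the route from that fact to the theorem. Section~\ref{sec:comparison} compares the two arguments and credits the classical ideas involved.

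\section{Setting and Problem Definition}\label{sec:setting}

Let $\cD$ be a distribution over questions $x\in\cX$, let $\cY$ be a set of answers, and let $\cR\subseteq[0,1]^{\cX\times\cY}$ be finite. A policy $\pi$ assigns a distribution over answers to each question. Its value is $V_r(\pi)=\E_{x\sim\cD,\,y\sim\pi(\cdot\mid x)}[r(x,y)]$, and the optimal value is $V_r^*=\E_{x\sim\cD}[\sup_y r(x,y)]$. We work with the losses
\[
\ell_r(x,y)=\sup_{y'}r(x,y')-r(x,y)\in[0,1],
\qquad
L_r(\pi)=\E_{x\sim\cD,\,y\sim\pi(\cdot\mid x)}[\ell_r(x,y)]=V_r^*-V_r(\pi).
\]

The training examples are $(x_1,y_1),\dots,(x_m,y_m)$. Let $\cF_t$ be the history through round $t$, and let $\E_t$ denote expectation given $\cF_t$. Each $x_t\sim\cD$ is independent of $\cF_{t-1}$. We consider two kinds of demonstrator.
\begin{description}
\item[Fixed Demonstrator.] Given $\cF_{t-1}$ and $x_t$, the answer $y_t$ is drawn from $\tpi(\cdot\mid x_t)$, for an arbitrary policy $\tpi$. The examples are thus i.i.d.
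\item[Adaptive Demonstrator.] The answer $y_t$ is chosen in any way, possibly at random, on the basis of $\cF_{t-1}$ and $x_t$.\footnote{\citeauthor{joshi} state this case for ``any $y_1,\dots,y_m$'', and their proof takes the answers to be adapted to the filtration, as we do. This reading is necessary: Appendix~\ref{app:future} shows that the guarantee is false if $y_t$ may depend on later questions.}
\end{description}
As in \citet{joshi}, all quantities are assumed measurable. We write $\ln$ for the natural logarithm. The symbol $\log$ may be read in base $e$ or base $2$.

\paragraph{The Learner.}
Algorithms 1 and 2 of \citet{joshi}, with step size $\gamma\in(0,1)$, proceed as follows. Start from $w_1(r)=1$ for all $r\in\cR$. In round $t=1,\dots,m$:
\begin{enumerate}
\item Form the policy $\hpi_t(x)\in\arg\max_{y}\sum_{r\in\cR}w_t(r)\,r(x,y)$, breaking ties by a fixed rule, and answer $\widehat y_t=\hpi_t(x_t)$. (Remark~\ref{rem:approx} covers maxima that are not attained.)
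\item Read $y_t$, and for each $r\in\cR$ set
\begin{equation}\label{eq:update}
w_{t+1}(r)=w_t(r)\,(1+\gamma)^{\ell_r(x_t,\widehat y_t)}\,(1-\gamma)^{\ell_r(x_t,y_t)}.
\end{equation}
\end{enumerate}
The output $\hpi$ is the uniform mixture of $\hpi_1,\dots,\hpi_m$, so $L_r(\hpi)=\frac1m\sum_{t}L_r(\hpi_t)$.

\section{Analyzing the Learner}

\subsection{Warm-up: Always Correct Demonstrations}

For intuition, take a binary reward $r$ under which every demonstration is correct, and the limiting step size $\gamma=1$. In round $t$ the learner errs with probability $L_r(\hpi_t)$, and each error halves $1/w_t(r)$. In conditional expectation, $1/w_t(r)$ therefore shrinks by the factor $1-L_r(\hpi_t)/2$. But it starts at $1$ and, as we will see, never falls below $1/|\cR|$. So $\sum_tL_r(\hpi_t)$ is unlikely to be much larger than $2\ln|\cR|$. The proof below carries out this reasoning for real-valued rewards and imperfect demonstrators.

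\subsection{Guarantee for Bounded Rewards and Any Step Size}\label{sec:general}

For $a,b\in[0,1]$ and $u,v>-1$ with $uv\le0$,
\begin{equation}\label{eq:bernoulli}
(1+u)^a(1+v)^b\le(1+ua)(1+vb)\le1+ua+vb.
\end{equation}
The first step is Bernoulli's inequality: the convex function $a\mapsto(1+u)^a$ lies below its chord on $[0,1]$. The second step drops $uvab\le0$.

\begin{theorem}[Guarantee for Any Step Size]\label{thm:general}
Let $\gamma,\delta\in(0,1)$ and $\Lambda=\ln(|\cR|^2/\delta)$.\\
(i) For a fixed demonstrator $\tpi$, with probability at least $1-\delta$, every $r\in\cR$ satisfies
\[
L_r(\hpi)\le\frac{1+\gamma}{1-\gamma}\,L_r(\tpi)+\Big(1+\frac1\gamma\Big)\frac{\Lambda}{m}.
\]
(ii) For an adaptive demonstrator, with probability at least $1-\delta$, every $r\in\cR$ with $\ell_r(x_t,y_t)=0$ for all $t\le m$ satisfies $L_r(\hpi)\le(1+1/\gamma)\Lambda/m$.
\end{theorem}

\begin{proof}
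\emph{The weights.} Apply \eqref{eq:bernoulli} to the update \eqref{eq:update}, with $u=\gamma$ and $v=-\gamma$. Since $\widehat y_t$ maximizes the weighted reward,
\begin{equation}\label{eq:total}
\sum_r w_{t+1}(r)\le\sum_r w_t(r)+\gamma\sum_r w_t(r)\big(r(x_t,y_t)-r(x_t,\widehat y_t)\big)\le\sum_r w_t(r).
\end{equation}
Hence $0<w_{m+1}(r)\le|\cR|$ for every $r$.

\medskip\noindent
\emph{Their reciprocals.} Fix $r$. Apply \eqref{eq:bernoulli} with $1+u=\frac1{1+\gamma}$ and $1+v=\frac1{1-\gamma}$:
\begin{equation}\label{eq:reciprocal}
\frac{w_t(r)}{w_{t+1}(r)}\le1-\frac{\gamma}{1+\gamma}\,\ell_r(x_t,\widehat y_t)+\frac{\gamma}{1-\gamma}\,\ell_r(x_t,y_t).
\end{equation}
In case (i), the mean of the right-hand side given $\cF_{t-1}$ is $1-g_t\le e^{-g_t}$, where
\[
g_t=\frac{\gamma}{1+\gamma}\,L_r(\hpi_t)-\frac{\gamma}{1-\gamma}\,L_r(\tpi)
\]
is determined by $\cF_{t-1}$. That is, $\E_{t-1}[e^{g_t}w_t(r)/w_{t+1}(r)]\le1$. The weights telescope, so conditioning successively on $\cF_{m-1},\dots,\cF_0$ gives
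\begin{equation}\label{eq:moment}
\frac{\E\big[e^{g_1+\dots+g_m}\big]}{|\cR|}\le\E\bigg[\frac{e^{g_1+\dots+g_m}}{w_{m+1}(r)}\bigg]=\E\bigg[\prod_{t=1}^m e^{g_t}\frac{w_t(r)}{w_{t+1}(r)}\bigg]\le1.
\end{equation}
By Markov's inequality, $\sum_tg_t>\Lambda$ has probability at most $|\cR|e^{-\Lambda}=\delta/|\cR|$. So with probability at least $1-\delta$, we have $\sum_tg_t\le\Lambda$ for every $r$. Multiplying by $\frac{1+\gamma}{\gamma m}$ gives (i).

In case (ii), \eqref{eq:reciprocal} implies
\[
\ind\{\ell_r(x_t,y_t)=0\}\,\frac{w_t(r)}{w_{t+1}(r)}\le1-\frac{\gamma}{1+\gamma}\,\ell_r(x_t,\widehat y_t),
\]
and the right-hand side has conditional mean $1-g_t$, now with $g_t=\frac{\gamma}{1+\gamma}L_r(\hpi_t)$. So \eqref{eq:moment} holds with the factor $\ind\{\forall t\le m:\ell_r(x_t,y_t)=0\}$ inside each expectation. Markov's inequality and the union bound give (ii) as before.
\end{proof}

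\subsection{The Optimistic Rate}\label{sec:rate}

It remains to substitute the step size.

\begin{theorem}[Statistical Guarantee; Theorem 6 of \citealp{joshi}]\label{thm:main}
Let $\delta\in(0,1)$ and $m\ge1$.\\
(i) Let $\Delta\in[0,1]$ and
\[
\gamma=\min\left(\frac12,\sqrt{\frac{2\log|\cR|+6\log(2/\delta)}{6m\Delta}}\right),
\]
read as $1/2$ when $\Delta=0$. For any fixed demonstrator $\tpi$, with probability at least $1-\delta$, every $r\in\cR$ with $V_r^*-V_r(\tpi)\le\Delta$ satisfies
\[
V_r(\tpi)-V_r(\hpi)\le2\sqrt{\frac{6\Delta\big(8\log|\cR|+6\log(2/\delta)\big)}{m}}+\frac{16\log|\cR|+12\log(2/\delta)}{m}.
\]
(ii) Let $\gamma=1/2$. For any adaptive demonstrator, with probability at least $1-\delta$, every $r\in\cR$ with $y_t\in\arg\max_y r(x_t,y)$ for all $t\le m$ satisfies
\[
V_r^*-V_r(\hpi)\le\frac{16\log|\cR|+12\log(2/\delta)}{m}.
\]
\end{theorem}

\begin{proof}
Put $B=2\log|\cR|+6\log(2/\delta)$ and $s=\sqrt{6\Delta B/m}$, and note that
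\begin{equation}\label{eq:slack}
\Lambda\le B,\qquad 3\Lambda\le16\log|\cR|+12\log(2/\delta).
\end{equation}
In (i), the step size satisfies $\gamma\le1/2$, $\gamma\Delta\le s/6$ and $1/\gamma\le2+ms/B$. Subtracting $L_r(\tpi)$ from both sides of Theorem~\ref{thm:general}(i) and using $L_r(\tpi)\le\Delta$,
\[
V_r(\tpi)-V_r(\hpi)\le\frac{2\gamma\Delta}{1-\gamma}+\Big(1+\frac1\gamma\Big)\frac{\Lambda}{m}\le\frac{2s}{3}+s+\frac{3\Lambda}{m}.
\]
In (ii), Theorem~\ref{thm:general}(ii) gives $V_r^*-V_r(\hpi)\le3\Lambda/m$. By \eqref{eq:slack}, both bounds are at most the stated ones.
\end{proof}

\begin{remark}[Approximate Maximization]\label{rem:approx}
When the maximum defining $\hpi_t$ is not attained, \citeauthor{joshi} allow it to be computed to accuracy $1/m$. The total weight in \eqref{eq:total} then grows by at most $\gamma/m$ per round, so $w_{m+1}(r)\le2|\cR|$. This replaces $\Lambda$ by $\Lambda+\ln2$, which still satisfies \eqref{eq:slack}. Theorem~\ref{thm:main} is therefore unchanged.
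\end{remark}

\section{Comparison with \citet{joshi}}\label{sec:comparison}

Both proofs begin with \eqref{eq:total} and end with a union bound and the choice of $\gamma$. In between, the original proof (their Appendices D.1 and D.2) takes logarithms of the weights and estimates $1/\log(1+\gamma)$ and $\log\frac1{1-\gamma}/\log(1+\gamma)$ to obtain a regret theorem. It then builds two martingale difference sequences, bounds their conditional variances, applies the inequality of \citet{freedman} to each, and chains the three results. Here, \eqref{eq:reciprocal} and \eqref{eq:moment} replace all of these steps; see Table~\ref{tab:comparison}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{joshi} & This paper\\
\hline
Online regret theorem & needed & not needed\\
Conditional variance bounds & two & none\\
Tail bounds for each reward & Freedman, twice & Markov, once\\
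Factor multiplying $L_r(\tpi)$ & $(1+2\gamma)^2(1+\gamma)$ & $(1+\gamma)/(1-\gamma)$\\
Bound on $mL_r(\hpi)$ in part (ii) & $16\log|\cR|+12\log(2/\delta)$ & $6\ln|\cR|+3\ln(1/\delta)$\\
\hline
\end{tabular}
\caption{Two analyses of the same learner.}
\label{tab:comparison}
\end{table}

The saving does not come from swapping one concentration inequality for another, which would still leave a regret bound and two deviation bounds to combine. It has two sources. First, we never pass from weights to training losses, so no logarithm of $1\pm\gamma$ needs to be estimated. Second, the learner's and the demonstrator's losses enter the weight with opposite signs. Their cross term can therefore be dropped in \eqref{eq:bernoulli}, and one expectation handles both, even though they depend on the same question.

\paragraph{Classical Ingredients.}
Bounding an exponential by its chord is the standard step in the analysis of multiplicative weights \citep{lw,fs}, and \citeauthor{joshi} use it to prove \eqref{eq:total}. Multiplicative weights over rewards go back to \citet{syed}. Bounding an exponential moment one round at a time and applying Markov's inequality is Chernoff's method for adapted sequences. For its use in turning sequential guarantees into risk bounds, see \citet{littlestone}, \citet{zhang} and \citet[Lemmas 4.1 and 4.2]{adenali}. What we add is the choice of the learner's own reciprocal weight as the exponential.

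\paragraph{Subsequent Work.}
\citet{cm} quote the upper bound of \citeauthor{joshi}, complement it with lower bounds, and analyze learners that return several answers. \citet{pour} study online learning with multiple correct answers, with an online-to-batch conversion that also uses Freedman's inequality. \citet{hanneke} characterize PAC learnability when the number of correct answers is bounded. \citet{dewasurendra}, whose full text we were unable to consult, studies a multiscale form of reward hedging. We know of no earlier proof of Theorem~\ref{thm:main} that avoids the separate regret and concentration steps.

\section{Summary and Open Issues}

The optimistic rate follows from two facts about one quantity. The reciprocal weight of a reward never falls below $1/|\cR|$, and it shrinks in expectation whenever the learner's population loss exceeds $\frac{1+\gamma}{1-\gamma}$ times the demonstrator's. Both facts come from \eqref{eq:bernoulli}.

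\paragraph{Limitations of the Learner.}
Since the algorithm is unchanged, it still needs the bound $\Delta$ to set its step size, and it still stores one weight per reward. It can also be misled by a demonstrator who reads all the training questions before answering any of them (Appendix~\ref{app:future}). We leave open whether a different learner attains the rate of Theorem~\ref{thm:main}(ii) against such a demonstrator.

\appendix

\section{Why Demonstrations Cannot Depend on Future Questions}\label{app:future}

This appendix is not used in the proofs above. It shows that the adaptedness assumed in Section~\ref{sec:setting}, and in the original proof, cannot be removed from Theorem~\ref{thm:main}(ii).

\begin{proposition}
For every $m$, there are a distribution $\cD$, a class $\cR$ of size $2m+1$, a reward $r_0\in\cR$, and $r_0$-optimal demonstrations depending on $(x_1,\dots,x_m)$, such that the learner with $\gamma=1/2$ has $L_{r_0}(\hpi)\ge1/4$ on every sample.
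\end{proposition}

\begin{proof}
Let $\cD$ be uniform on $\cX=\{1,\dots,2m\}$. An answer is either a symbol $\bot$ or a subset $A\subseteq\cX$. The class consists of $r_0$ and one reward $r_j$ for each $j\in\cX$:
\[
r_0(x,\bot)=\tfrac12,\quad r_0(x,A)=1,\qquad
r_j(x,\bot)=1,\quad r_j(x,A)=\ind\{j\notin A\cup\{x\}\}.
\]
The learner minimizes the weighted loss $\sum_r w_t(r)\ell_r(x,y)$. On question $x$, the answer $\bot$ has weighted loss $w_t(r_0)/2$. The best subsets are exactly $\emptyset$ and $\{x\}$, with weighted loss $w_t(r_x)$.

In every round, demonstrate the set $U=\{x_1,\dots,x_m\}$, which is optimal for $r_0$. For $j\notin U$, neither the learner nor the demonstrator incurs any loss under $r_j$ during training, so $w_t(r_j)=1$ throughout. For $j\in U$, the demonstrator's loss is $1$ in every round, so $w_t(r_j)$ decreases in $t$.

The first policy always answers $\bot$. This gives $w_2(r_0)=\sqrt{3/2}$ and $w_2(r_j)=1/2$ for $j\in U$. Since
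\[
\tfrac12<\tfrac12\sqrt{3/2}<1,
\]
induction shows that for each $t\ge2$ the policy $\hpi_t$ answers with a subset on $U$ and with $\bot$ outside $U$, and that $w_t(r_0)$ stays at $\sqrt{3/2}$. Thus every $\hpi_t$ has loss $1/2$ under $r_0$ on $\cX\setminus U$, a set of probability at least $1/2$.
\end{proof}

\end{document}
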